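# A SHORT CONVERGENCE PROOF FOR A DAMPED NEWTON ALGORITHM IN EUCLIDEAN JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmke, Ricardo and Yoshizawa showed that a damped Newton algorithm with an explicit step-size converges quadratically, from every feasible point, to the minimum of $\operatorname{tr}(x)-\log\det(x)$ on a nonempty affine section of an open symmetric cone. We give a short proof. An exact formula for the derivative at the new iterate reduces both global convergence and the quadratic rate to one two-sided inequality between real numbers. The same inequality shows that the order of convergence is exactly two, unless the algorithm starts at the minimum.

## 1. Introduction

The contact forces of a robotic hand must balance an external load while staying inside their friction cones. Buss, Hashimoto and Moore [1] expressed these constraints through positive definite matrices. Helmke, Hüper and Moore [8] then gave a quadratically convergent algorithm for minimizing

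$$\Phi(x)=\operatorname{tr}(x)-\log\det(x)$$

under affine constraints. Helmke, Ricardo and Yoshizawa [9] carried it over to all Euclidean Jordan algebras. Their main result, [9, Theorem 3], concerns Newton's algorithm with the step-size

$$\alpha=\frac{1+2\lambda-\sqrt{1+4\lambda}}{2\lambda^2},$$

where $\lambda$ is the Newton decrement. It asserts quadratic convergence from every feasible starting point.

The proof in [9] uses seven lemmas and has two separate parts. Descent comes from a bound on the second derivative of $\Phi$ along the search line. The rate comes from showing that the iteration map has a Lipschitz derivative which vanishes at the minimum, a point where $\alpha$ is not differentiable.

The standard alternative is self-concordance [11]; see [10, Section 4.1] and [2, Section 13.1] for expositions, and [5] for the Jordan algebra setting. One first scales and diagonalizes a tangent vector in order to bound the third derivative. From this bound one derives feasibility of short steps and a comparison of Hessians at different points. Integrating the comparison gives an estimate for the function value and another for the next decrement. A concise version for the step-size $1/(1+\lambda)$, with the Hessian comparison taken as known, is [3, Theorem 2]. There is also the direct method of Roos and Vial [12], extended to matrices in [7]. It estimates the next decrement through a dual least-squares problem when $\lambda<1$, so that convergence from distant points needs a second argument.

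In the present paper, the first step of the self-concordance route, scaling and diagonalizing one vector, replaces the subsequent estimates. We show that a step of the algorithm multiplies the spectral components of the scaled gradient by explicit factors $\theta_i$, and that for the step-size above

$$\alpha\lambda\le\theta_i\le3\alpha\lambda \qquad (*)$$

at every feasible point. The left inequality gives descent and the right one gives the quadratic rate. Beyond this, only convexity and the compactness of a sublevel set are used. We need no third derivatives, no estimates of logarithms along the step, no dual problem and no derivative of the iteration map. Nor is there a division into a damped phase and a quadratic phase. The resulting constants depend on the initial sublevel set. Unlike self-concordance theory, we do not seek universal constants, and none are asserted in [9].

Several ingredients have earlier sources. Scaling the current point to the unit element is a standard interior-point device [5], [7], [12]. It is also used in [9], where $\alpha$ is found by solving $\alpha=(1-\alpha\lambda)^2$. The closest relative of $(*)$ known to us is the two-sided operator bound in the proof of [3, Theorem 2], obtained there by integrating the Hessian comparison. Deducing descent from convexity at the *new* iterate is also a known technique; see [6, Section 3.2]. Our contribution is to obtain $(*)$ directly and to derive the whole theorem from it, along with a matching lower bound on the error.

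Section 2 lists the algebraic facts that we use, and Section 3 treats the cost function. Inequality $(*)$ is proved in Section 4, and the convergence theorem follows in Section 5.

## 2. Preliminaries

Let $V$ be a finite-dimensional Euclidean Jordan algebra of rank $r$, with unit $e$, scalar product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and norm $\|\cdot\|$. The interior $\Omega$ of the set of squares is an open convex cone. Write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. We quote only the following textbook facts.

**Theorem 1.** *Every $u\in V$ can be written as $u=\sum_{i=1}^r u_ic_i$, with real eigenvalues $u_i$ and a Jordan frame $c_1,\dots,c_r$. A Jordan frame is orthonormal and has sum $e$. For any such representation,*

$$\operatorname{tr}(u)=\sum_i u_i,\qquad \det(u)=\prod_i u_i .$$

*Moreover, $u\in\Omega$ if and only if all $u_i>0$. In that case $u^{-1}=\sum_i u_i^{-1}c_i$ and $u^{1/2}=\sum_i u_i^{1/2}c_i$.*

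*Proof.* See [4, Theorems III.1.2 and III.2.1]. □

**Theorem 2.** *Let $x\in\Omega$ and $S=P(x^{1/2})$.*

*(i) The operator $S$ is selfadjoint and invertible, and*

$$S^2=P(x),\qquad Se=x,\qquad S\Omega=\Omega,\qquad (Sw)^{-1}=S^{-1}w^{-1}\quad(w\in\Omega).$$

*(ii) At $x$, the gradient of $\log\det$ is $x^{-1}$, and the derivative of inversion is $-P(x)^{-1}$.*

*Proof.* See [4, Propositions II.3.1, II.3.3, III.2.2 and III.4.2], applying the last to each simple summand of $V$. □

For symmetric matrices, $S$ is the map $w\mapsto x^{1/2}wx^{1/2}$.

## 3. Cost Function and Its Minimum

Given $a_1,\dots,a_m\in V$ and $b_1,\dots,b_m\in\mathbb R$, put

$$\mathcal C=\{x\in\Omega \mid \langle a_j,x\rangle=b_j \text{ for all } j\},\qquad T=\{\xi\in V\mid\langle a_j,\xi\rangle=0\text{ for all } j\}.$$

We assume $\mathcal C\neq\emptyset$ and consider $\Phi(x)=\operatorname{tr}(x)-\log\det(x)$ on $\mathcal C$. By Theorem 2, with $S=P(x^{1/2})$,

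$$D\Phi(x)\xi=\langle e-x^{-1},\xi\rangle,\qquad D^2\Phi(x)(\xi,\eta)=\langle S^{-1}\xi,S^{-1}\eta\rangle. \tag{1}$$

Thus the Hessian is a scalar product, with norm $\|\xi\|_x=\|S^{-1}\xi\|$. As in [9], the gradient $\operatorname{grad}\Phi(x)\in T$ and the Newton decrement $\lambda_0(x)$ are defined by

$$D\Phi(x)\xi=D^2\Phi(x)(\operatorname{grad}\Phi(x),\xi)\quad(\xi\in T),\qquad \lambda_0(x)=\|\operatorname{grad}\Phi(x)\|_x. \tag{2}$$

The map $\operatorname{grad}\Phi$ is smooth, so $\lambda_0$ is continuous. For $x,z\in\mathcal C$ we use the dual norm

$$\|D\Phi(z)\|_x^*=\max\{D\Phi(z)\xi\mid \xi\in T,\ \|\xi\|_x\le1\}.$$

By (2), $\lambda_0(x)=\|D\Phi(x)\|_x^*$.

The next statement is elementary convex analysis. For quantities defined on a fixed sublevel set $K$ of $\Phi$, we write $A\asymp B$ if $cB\le A\le CB$ with positive constants $c,C$ that do not depend on the points chosen in $K$.

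**Proposition 1.** *The function $\Phi$ has compact convex sublevel sets and a unique minimizer $x^*\in\mathcal C$. On each nonempty sublevel set $K$,*

$$\|D\Phi(z)\|_x^*\asymp\|z-x^*\|\qquad(x,z\in K). \tag{3}$$

*Proof.* By (1), $\Phi$ is strictly convex. In terms of the eigenvalues $\mu_i$ of $x$, we have $\Phi(x)=\sum_i(\mu_i-\log\mu_i)$. Each summand is at least $1$ and tends to infinity as $\mu_i\to0$ or $\mu_i\to\infty$. Hence the eigenvalues of all points of $K$ lie in one interval $[\varepsilon,1/\varepsilon]$ with $\varepsilon>0$. So $K$ is bounded and its closure lies in $\varepsilon e+\overline\Omega\subset\Omega$. By continuity, $K$ is compact. Therefore $x^*$ exists and is unique, and $D\Phi(x^*)$ vanishes on $T$.

By compactness there are $p,q>0$ with $p\|\xi\|\le\|\xi\|_y\le q\|\xi\|$ for all $y\in K$ and $\xi\in T$. For $h=z-x^*$ and $\xi\in T$,

$$D\Phi(z)\xi=\int_0^1D^2\Phi(x^*+th)(h,\xi)\,dt .$$

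This is at most $q^2\|h\|\|\xi\|$, and for $\xi=h$ it is at least $p^2\|h\|^2$. Thus $(p^2/q)\|h\|\le\|D\Phi(z)\|_x^*\le(q^2/p)\|h\|$. □

## 4. Explicit Step-Size Estimate

The step-size of [9] is $\alpha_0^*(x)=f(\lambda_0(x))$, where

$$f(\lambda)=\frac{1+2\lambda-\sqrt{1+4\lambda}}{2\lambda^2}=\left(\frac{2}{1+\sqrt{1+4\lambda}}\right)^2. \tag{4}$$

The last expression is smooth and positive for $\lambda>-1/4$, and it supplies the value $f(0)=1$. The number $s=\sqrt{f(\lambda)}$ solves $\lambda s^2+s=1$. So for $\lambda\ge0$, $\alpha=f(\lambda)$ and $\tau=\alpha\lambda$, we have

$$0\le\tau<1,\qquad \alpha=(1-\tau)^2. \tag{5}$$

**Lemma 1.** *Let $x\in\mathcal C$, $\lambda=\lambda_0(x)$, $\alpha=\alpha_0^*(x)$ and $x_+=x-\alpha\operatorname{grad}\Phi(x)$. Then $x_+\in\mathcal C$, and*

$$\Phi(x)-\Phi(x_+)\ge\alpha^2\lambda^3,\qquad \alpha\lambda^2\le\|D\Phi(x_+)\|_x^*\le3\alpha\lambda^2. \tag{6}$$

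*Proof.* We may assume $\lambda>0$, since otherwise $x_+=x$ and all terms in (6) vanish. Put $v=\operatorname{grad}\Phi(x)$ and $S=P(x^{1/2})$, and decompose $u=S^{-1}v=\sum_i u_ic_i$ as in Theorem 1. Then $\sum_i u_i^2=\lambda^2$, so $|\alpha u_i|\le\tau$ and

$$0<1-\tau\le1-\alpha u_i\le1+\tau\le(1-\tau)^{-1}. \tag{7}$$

Hence $x_+=S(e-\alpha u)$ lies in $\Omega$. As $v\in T$, it lies in $\mathcal C$.

For $\xi\in T$, equations (1), (2) and Theorem 2(i) give

$$\begin{aligned}
D\Phi(x_+)\xi&=D\Phi(x)\xi+\langle x^{-1}-x_+^{-1},\xi\rangle\\
&=\big\langle u+e-(e-\alpha u)^{-1},\,S^{-1}\xi\big\rangle\\
&=\Big\langle\sum_i\theta_iu_ic_i,\,S^{-1}\xi\Big\rangle,\qquad \theta_i=1-\frac{\alpha}{1-\alpha u_i}.
\end{aligned}\tag{8}$$

By (5) and (7), the fraction lies between $(1-\tau)^3$ and $1-\tau$. Since $(1-\tau)^3\ge1-3\tau$, we obtain $(*)$:

$$\tau\le\theta_i\le3\tau .$$

The Cauchy–Schwarz inequality in (8) now gives $\|D\Phi(x_+)\|_x^*\le3\tau\lambda$. Taking $\xi=v$ gives

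$$D\Phi(x_+)v=\sum_i\theta_iu_i^2\ge\tau\lambda^2 .$$

As $\|v\|_x=\lambda$, it follows that $\|D\Phi(x_+)\|_x^*\ge\tau\lambda$. By convexity, it also follows that

$$\Phi(x)-\Phi(x_+)\ge D\Phi(x_+)(\alpha v)\ge\alpha\tau\lambda^2 .$$

Substituting $\tau=\alpha\lambda$ yields (6). □

## 5. Main Convergence Theorem

We can now prove [9, Theorem 3], with the addition of the lower bound in (9).

**Theorem 3.** *For every $x_0\in\mathcal C$, the iterates*

$$x_{k+1}=x_k-\alpha_0^*(x_k)\operatorname{grad}\Phi(x_k)$$

*remain in $\mathcal C$ and converge to the unique global minimizer $x^*$ of $\Phi$. There are constants $c,C>0$, depending only on $V$, $\mathcal C$ and $\Phi(x_0)$, such that*

$$c\,\|x_k-x^*\|^2\le\|x_{k+1}-x^*\|\le C\,\|x_k-x^*\|^2\qquad\text{for all }k\ge0. \tag{9}$$

*The step-size $\alpha_0^*$ is continuous on $\mathcal C$, and $\alpha_0^*(x)\to1$ as $x\to x^*$.*

*Proof.* The last assertion follows from (4), because $\lambda_0$ is continuous and $\lambda_0(x^*)=0$.

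By Lemma 1, all iterates lie in the compact set $K=\{x\in\mathcal C\mid\Phi(x)\le\Phi(x_0)\}$. On $K$ we have $\alpha_0^*\asymp1$ by continuity and positivity. Taking $z=x$ in (3) gives $\lambda_0(x)\asymp\|x-x^*\|$. Hence the first part of (6) provides a constant $\gamma>0$ with

$$\gamma\sum_{k\ge0}\|x_k-x^*\|^3\le\sum_{k\ge0}\big(\Phi(x_k)-\Phi(x_{k+1})\big)\le\Phi(x_0)-\Phi(x^*),$$

so $x_k\to x^*$. By (3) and the second part of (6),

$$\|x_{k+1}-x^*\|\asymp\|D\Phi(x_{k+1})\|_{x_k}^*\asymp\lambda_0(x_k)^2\asymp\|x_k-x^*\|^2 .$$

This is (9). □

**Remark.** After their theorem, the authors of [9] observe that the iteration map $\mathcal F(x)=x-\alpha_0^*(x)\operatorname{grad}\Phi(x)$ has a locally Lipschitz derivative. This was not needed above, but it is quickly recovered.

Let $R(x)$ be the positive definite square root of the operator $P(x)$, which depends smoothly on $x\in\Omega$. Then

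$$\mathcal F(x)=x-R(x)\,\psi\big(R(x)^{-1}\operatorname{grad}\Phi(x)\big),\qquad \psi(u)=f(\|u\|)\,u,$$

so it suffices to consider $\psi$. For every $u\in V$,

$$D\psi(u)=f(\|u\|)I+f'(\|u\|)B(u),$$

where $B(u)\xi=\langle u,\xi\rangle u/\|u\|$ for $u\ne0$, and $B(0)=0$. The map $B$ is continuous, positively homogeneous of degree one, and smooth away from $0$. Its derivative is therefore bounded away from the origin, and $B$ is Lipschitz. Hence $D\psi$ and $D\mathcal F$ are locally Lipschitz.

## REFERENCES

[1] M. Buss, H. Hashimoto, and J. B. Moore, *Dextrous hand grasping force optimization*, IEEE Transactions on Robotics and Automation, 12:3(1996), pp. 406–418.

[2] S. Chewi, *Lectures on optimization*, arXiv:2605.07006, 2026.

[3] P. Dvurechensky and Yu. Nesterov, *Improved global performance guarantees of second-order methods in convex minimization*, arXiv:2408.11022, 2024.

[4] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

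[5] L. Faybusovich, *Euclidean Jordan algebras and interior-point algorithms*, Positivity, 1(1997), pp. 331–357.

[6] S. Hanzely, F. Abdukhakimov, and M. Takáč, *Newton method revisited: global convergence rates up to $\mathcal O(k^{-3})$ for stepsize schedules and linesearch procedures*, arXiv:2405.18926, 2024.

[7] B. He, E. de Klerk, C. Roos, and T. Terlaky, *Method of approximate centers for semi-definite programming*, Optimization Methods and Software, 7(1997), pp. 291–309.

[8] U. Helmke, K. Hüper, and J. B. Moore, *Quadratically convergent algorithms for optimal dextrous hand grasping*, IEEE Transactions on Robotics and Automation, 18:2(2002), pp. 138–146.

[9] U. Helmke, S. Ricardo, and S. Yoshizawa, *Newton's algorithm in Euclidean Jordan algebras, with applications to robotics*, Communications in Information and Systems, 2:3(2002), pp. 283–298.

[10] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

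[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[12] C. Roos and J.-Ph. Vial, *A polynomial method of approximate centers for linear programming*, Mathematical Programming, 54(1992), pp. 295–305.
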